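\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SX}{\mathscr{X}}
\newcommand{\SB}{\mathscr{B}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\MR}{\mathsf{MR}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Nested designs with a near-optimal trade-off between\\ covering and packing in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covering and packing efficiencies of a sequence of nested designs compare its fill distance and separation radius, as the size $n$ tends to infinity, with those of the best $n$-point designs. Pronzato and Zhigljavsky proved that the upper limit of the mesh-ratio of such a sequence is at least 2, which bounds the product of the two efficiencies. We show that in high dimension this is asymptotically the only restriction. For every norm on $\RR^d$, $d\ge2$, and every compact set with positive volume and boundary of zero volume, each pair of efficiencies allowed by their bound is attained up to the factor $d^{20/d}=1+O(\log d/d)$. In particular, one sequence can be within this factor of the optimum for both the separation radius and the limiting mesh-ratio. For the hypercube with the maximum norm, we give an explicit run of greedy packing with packing efficiency at least $[(1-2^{-d})/d]^{1/d}$.

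\medskip
\noindent AMS subject classifications: Primary 65D17, 52C17; secondary 05B40, 62K99
\end{abstract}

\section{Introduction}

Let $\|\cdot\|$ be any norm on $\RR^d$, with closed balls $\SB(\xb,r)$ and unit ball of volume $V_d$. Throughout, $\SX\subset\RR^d$ is compact, $\vol(\SX)>0$ and $\vol(\partial\SX)=0$.

The \emph{fill distance}, \emph{separation radius} and \emph{mesh-ratio} of a design $\Xb_n=\{\xb_1,\ldots,\xb_n\}\subset\SX$ are
\[
h(\Xb_n)=\max_{\xb\in\SX}\min_i\|\xb-\xb_i\|\,,\quad
q(\Xb_n)=\frac12\min_{i\ne j}\|\xb_i-\xb_j\|\,,\quad
\MR(\Xb_n)=\frac{h(\Xb_n)}{q(\Xb_n)}\,.
\]
We write $h_n^*$ for the smallest fill distance and $q_n^*$ for the largest separation radius among $n$-point designs. Let $\vartheta\ge1$ be the least density of a covering of $\RR^d$, and $\delta\le1$ the greatest density of a packing, by translates of the unit ball. It is classical \cite{KT} that
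\begin{equation}\label{eq:KT}
nV_d(h_n^*)^d\to\vartheta\,\vol(\SX)\,,\qquad nV_d(q_n^*)^d\to\delta\,\vol(\SX)\qquad(n\to\infty)\,.
\end{equation}
Hence $h_n^*/q_n^*$ tends to $\gamma:=(\vartheta/\delta)^{1/d}\ge1$, a constant that depends only on the norm.

The initial segments $\Xb_n$ of a sequence $\Xb_\infty=(\xb_1,\xb_2,\ldots)$ of distinct points of $\SX$ are nested designs. Its \emph{uniformity constant} is $\sup_{n\ge2}\MR(\Xb_n)$. Its \emph{covering efficiency} and \emph{packing efficiency} are
\[
E_h=\liminf_{n\to\infty}\frac{h_n^*}{h(\Xb_n)}\,,\qquad
E_q=\liminf_{n\to\infty}\frac{q(\Xb_n)}{q_n^*}\,.
\]
They measure what is lost when the size of the design is not known in advance.

Pronzato and Zhigljavsky \cite[Th.~1.1]{PZ} proved that $\limsup_n\MR(\Xb_n)\ge2$ for every sequence. Consequently,
\begin{equation}\label{eq:necessary}
E_h\le1\,,\qquad E_q\le1\,,\qquad E_hE_q\le\gamma/2\,.
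\end{equation}
Greedy packing, which takes for $\xb_{n+1}$ a point of $\SX$ farthest from $\Xb_n$, satisfies $\MR(\Xb_n)\le2$ for all $n\geq 2$; see \cite{Gonzalez} and \cite[Th.~3.2]{PZ}. Thus $h_n^*\le h(\Xb_n)\le2q(\Xb_n)\le2q_n^*$. This shows that $\gamma\le2$ and that both efficiencies of greedy packing are at least $\gamma/2\ge1/2$. Both can be equal to $1/2$, in any dimension (Example~\ref{ex:grid}).

For $d=1$, de Bruijn and Erd\H{o}s \cite{dBE} found the best values $E_h=\log2$ and $E_q=1/\log4$, which are attained by the same sequence. So in that case nesting imposes much more than \eqref{eq:necessary}. In higher dimension, Groemer \cite{Groemer} bounded the separation radius of nested designs from above, and Niederreiter \cite[Ch.~6]{Niederreiter} gives sequences with $E_h=\log2$ in the hypercube with the maximum norm. The work that followed \cite{PZ} has concentrated on the mesh-ratio of quasi-Monte Carlo points \cite{DGLPS,DGS} and on exact constructions \cite{YG}.

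Our main result is a converse to \eqref{eq:necessary}, which becomes exact as $d\to\infty$. Set
\[
\Lambda_d=d^{20/d}=1+O\Big(\frac{\log d}{d}\Big)\,.
\]

\begin{theorem}\label{th:main}
Let $d\ge2$, let $\|\cdot\|$ be any norm on $\RR^d$, and let $\SX$ be compact with $\vol(\SX)>0$ and $\vol(\partial\SX)=0$. For all $a,b\in(0,1]$ with $ab\le\gamma/2$, there is a sequence of nested designs in $\SX$ such that
\[
E_h\ge\frac{a}{\Lambda_d}\,,\qquad E_q\ge\frac{b}{\Lambda_d}\,,\qquad
\limsup_{n\to\infty}\MR(\Xb_n)\le2\Lambda_d\,.
\]
Its uniformity constant is at most $2+2\Lambda_d$.
\end{theorem}

The choices $(a,b)=(\gamma/2,1)$, $(a,b)=(1,\gamma/2)$ and $a=b=\sqrt{\gamma/2}$ give the following.

\begin{corollary}\label{cor:main}
As $d\to\infty$, uniformly in the norm and in $\SX$ as above:
\begin{itemize}
\item[(i)] some sequence has $E_q=1-o(1)$ and $\limsup_n\MR(\Xb_n)=2+o(1)$;
\item[(ii)] some sequence has $E_h=1-o(1)$ and $\limsup_n\MR(\Xb_n)=2+o(1)$;
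\item[(iii)] the supremum of $\min\{E_h,E_q\}$ over all sequences is $\sqrt{\gamma/2}-o(1)$.
\end{itemize}
\end{corollary}

For the maximum norm $\gamma=1$, and the limit in (iii) is $1/\sqrt2$. For the Euclidean norm, the bound $\delta\le2^{-(0.599+o(1))d}$ of \cite{KL} shows that both efficiencies can exceed $0.87$ when $d$ is large.

Part (ii) is a nested counterpart of Butler's theorem \cite{Butler} on lattices whose covering radius is at most $2+o(1)$ times their packing radius. Random constructions of that kind have packing density $2^{-d+o(d)}$. The main point of Theorem~\ref{th:main} is that every larger exponential rate, up to that of $\delta$, is also compatible with nesting and with a mesh-ratio close to 2. The proof needs no information on $\delta$ or on the structure of optimal packings. It is an existence proof, and the theorem is informative only when $d$ and $n$ are large.

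Section~\ref{sec:proof} contains the proof. Section~\ref{sec:cube} deals with the hypercube and the maximum norm. There, a suitable choice among ties makes greedy packing itself satisfy (i), with uniformity constant exactly 2 and with a gain in every dimension $d\ge2$. The same example shows that $\Lambda_d$ cannot be replaced by $1+o(1/d)$.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

For $2\le d\le100$ we have $\Lambda_d\ge2$, and greedy packing has all the required properties. In the rest of this section we assume $d>100$ and put $\lambda=d^{4/d}$. Then
\begin{equation}\label{eq:lambda}
\lambda^d=d^4\,,\qquad \lambda^5=\Lambda_d\,,\qquad 1+\frac{18}{d}\le\lambda\le1.21\,.
\end{equation}
A set is \emph{$r$-separated} if its points are at mutual distances at least $r$. We write $A^{+r}$ for the Minkowski sum $A\oplus\SB(\mathbf{0},r)$ and $|A|$ for the cardinality of $A$.

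The designs will contain two kinds of points: thin layers, which control the fill distance, and pieces of a dense packing, which supply most of the points. A dense packing may leave no room for a thin layer at the next scale. A thin layer, however, excludes only a small fraction of the volume, and so only a small fraction of a suitably translated dense packing. We therefore fix the thin layers of $d$ consecutive scales first, and then fit the dense packing of the coarsest of these scales around them.

\subsection{Three lemmas}

\begin{lemma}\label{L:average}
Let $O$ be a finite set with at most $M$ points in every ball of radius $R$, and let $r>0$. Then $O^{+r}$ occupies at most a fraction $M(r/R)^d$ of every ball of radius $R$. Moreover, for every compact set $Q$,
\[
\vol(Q\cap O^{+r})\le M(r/R)^d\,\vol(Q^{+R})\,,\qquad
|Q\cap O|\le\frac{M\,\vol(Q^{+R})}{V_dR^d}\,.
\]
\end{lemma}

\begin{proof}
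For every $\xb$,
\[
\vol\big(\SB(\xb,R)\cap O^{+r}\big)\le\int_{\SB(\mathbf{0},r)}|O\cap\SB(\xb-\yb,R)|\,d\yb\le MV_dr^d\,.
\]
This is the first claim. The other two follow on integrating this inequality, and the inequality $|O\cap\SB(\xb,R)|\le M$, over $\xb\in Q^{+R}$.
\end{proof}

\begin{lemma}\label{L:dense}
Every bounded measurable set $F$ contains an $r$-separated set with at least $2^{d-1}\delta\,\vol(F)/(V_dr^d)$ points.
\end{lemma}

\begin{proof}
Take a periodic packing of balls of radius $r/2$ with density at least $\delta/2$, and translate it by a vector uniformly distributed in a period cell. The expected number of centres in $F$ is at least the stated quantity.
\end{proof}

The next lemma produces a thin layer. Coverings of small multiplicity go back to Erd\H{o}s and Rogers \cite{ER}, and the use of the Lov\'asz local lemma to obtain them is due to F\"uredi and Kang \cite{FK}. We also need the centres to be separated and to avoid a given set. Recall the local lemma \cite[Cor.~5.1.2]{AS}: if each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others, and $\mathrm{e}\,p\,(D+1)\le1$, then with positive probability none of them occurs.

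\begin{lemma}\label{L:thin}
Let $r>0$ and let $O$ be a finite set with at most $d^3$ points in every ball of radius $\lambda r$. There is a finite set $Z\subset\RR^d\setminus O^{+r}$ such that
\begin{itemize}
\item[(i)] $Z$ is $r$-separated;
\item[(ii)] every point of $\SX$ is within distance $\lambda^2r$ of $Z$;
\item[(iii)] every ball of radius $r$ contains at most $d^2$ points of $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi$ be a Poisson process on $\RR^d\setminus O^{+r}$ with intensity $1/(16V_dr^d)$, and let $\mathcal N$ be a maximal $(r/d)$-separated subset of $\SX^{+3r}$. For $\xb\in\mathcal N$, put $K_\xb=\SB(\xb,\lambda r)$, a ball of volume $d^4V_dr^d$. Call $\xb$ \emph{bad} if at least one of the following holds:
\begin{itemize}
\item[(A)] every point of $\Pi\cap K_\xb$ is within distance $r$ of $\Pi\setminus K_\xb$ (this includes the case $\Pi\cap K_\xb=\emptyset$);
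\item[(B)] $\SB(\xb,r+r/d)$ contains more than $d^2$ points of $\Pi$.
\end{itemize}

To bound the probability of (A), consider
\[
\Sigma=\sum_{\zb\in\Pi\setminus K_\xb}\frac{\vol(K_\xb\cap\SB(\zb,r))}{V_dr^d}\,.
\]
Its terms lie in $[0,1]$ and its mean is at most $d^4/16$. The exponential formula for Poisson processes gives $\mathsf{E}\,\mathrm{e}^{\Sigma}\le\exp\{(\mathrm{e}-1)d^4/16\}$, whence
\[
\mathsf{P}(\Sigma>d^4/4)\le\mathrm{e}^{-d^4/8}\,.
\]
Condition on $\Pi\setminus K_\xb$ and suppose $\Sigma\le d^4/4$. Then $(\Pi\setminus K_\xb)^{+r}$ occupies at most a quarter of $K_\xb$. By Lemma~\ref{L:average}, $O^{+r}$ occupies at most a fraction $1/d$ of it. At least half of $K_\xb$ is therefore outside both sets, and the conditional probability that this part contains no point of $\Pi$ is at most $\mathrm{e}^{-d^4/32}$. Hence (A) has probability at most $2\mathrm{e}^{-d^4/32}$.

The number of points in (B) is Poisson with mean at most $\mathrm{e}/16$, so (B) has probability at most $(\mathrm{e}/16)^{d^2}\le\mathrm{e}^{-d^2}$. Altogether, $\xb$ is bad with probability at most $3\mathrm{e}^{-d^2}$.

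Whether $\xb$ is bad depends only on $\Pi\cap\SB(\xb,3r)$. By comparison of volumes, $\SB(\xb,6r)$ contains at most $(12d+1)^d$ points of $\mathcal N$. Since $3\mathrm{e}^{1-d^2}(12d+1)^d<1$, the local lemma gives a realization of $\Pi$ with no bad point. Let $Z$ be a maximal $r$-separated subset of $\Pi\cap\SX^{+2r}$. It satisfies (i).

Let $\yb\in\SX$ and take $\xb\in\mathcal N$ within distance $r/d$ of $\yb$. Then $K_\xb\subset\SX^{+2r}$. As (A) fails, some point of $\Pi\cap K_\xb$ is at distance more than $r$ from $\Pi\setminus K_\xb$. By maximality it is at distance less than $r$ from a point of $Z$, and that point must belong to $K_\xb$. Since $\lambda r+r/d\le\lambda^2r$, this proves (ii).

Finally, a ball of radius $r$ that meets $Z$ has its centre in $\SX^{+3r}$, so it lies in $\SB(\xb,r+r/d)$ for some $\xb\in\mathcal N$. As (B) fails, (iii) follows.
\end{proof}

\subsection{Packing with look-ahead}

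The interior of $\SX$ has volume $\vol(\SX)$, so it contains pairwise disjoint compact sets $Q_0,\ldots,Q_{d-1}$, each of volume at least $\vol(\SX)/(2d)$. Choose $w>0$ so small that these sets are at distance more than $2w$ from one another and from $\partial\SX$, and that
\begin{equation}\label{eq:w}
\vol(Q_k^{+w})\le2\,\vol(Q_k)\ \text{ for all }k\,,\qquad
\vol\big((\partial\SX)^{+2w}\big)\le2^{-d}\,\vol(\SX)\,.
\end{equation}
In particular $\vol(\SX^{+w})\le2\,\vol(\SX)$. For integers $j$ define
\[
r_j=\frac{w}{d}\,\lambda^{-j}\,,\qquad v_j=\frac{\vol(\SX)}{V_dr_j^d}\,.
\]
Then $v_{j+1}=d^4v_j$ and $r_{-1}\le w$. Also $v_0\ge1$, because $\SX$ contains a ball of radius $w$.

Algorithm~\ref{algo} constructs thin layers $Z_\ell$ and dense pieces $P_i$. Sets with a negative index are empty. The set of all points chosen before iteration $\ell$ is
\[
O_\ell=\bigcup_{i<\ell}Z_i\ \cup\bigcup_{i\le\ell-d}P_i\,.
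\]
The order in which points are chosen here is not their order in the final sequence.

\begin{algorithm}[ht]
\caption{(Packing with look-ahead)}\label{algo}
\begin{algorithmic}[1]
\State for $\ell=0,1,2,\ldots$ perform steps 2 and 3;
\State let $Z_\ell$ be given by Lemma~\ref{L:thin} with $r=r_\ell$ and $O=O_\ell$;
\State if $i=\ell-d+1\ge0$, let $P_i$ be an $r_{i+1}$-separated set of largest cardinality in
\[
F_i=Q_{i\bmod d}\setminus\Big(O_i^{+r_i}\cup\bigcup_{k=i}^{i+d-1}Z_k^{+r_{k+1}}\Big)\,.
\]
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{L:algo}
Step~2 can be carried out at every iteration: each ball of radius $r_{\ell-1}$ contains at most $d^3$ points of $O_\ell$. For every $j\ge0$, the set $U_j=\bigcup_{i\le j}(Z_i\cup P_i)$ is $r_{j+1}$-separated, and $|P_j|\ge2^d\delta\,v_j$.
\end{lemma}

\begin{proof}
We first show that $U_j$ is $r_{j+1}$-separated once it has been constructed, that is, after iteration $j+d-1$. By induction on $j$, we need only consider pairs with one point in $Z_j\cup P_j$. Pairs within $Z_j$ or within $P_j$ are separated by construction. Every other such pair is of one of three types.
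\begin{itemize}
\item The second point is in $O_j$. Both $Z_j$ and $P_j$ avoid $O_j^{+r_j}$.
\item One point is in $Z_j$ and the other in $P_i$, with $j-d<i\le j$. Then $i\le j\le i+d-1$, so $F_i$ avoids $Z_j^{+r_{j+1}}$.
\item One point is in $P_j$ and the other in $P_i$, with $j-d<i<j$. They lie in different sets $Q_k$, at distance more than $2w$.
\end{itemize}
In each case the distance is at least $r_{j+1}$.

Suppose now that the iterations before $\ell$ have been completed. We have
\[
O_\ell=U_{\ell-d}\cup Z_{\ell-d+1}\cup\cdots\cup Z_{\ell-1}\,.
\]
Points of $U_{\ell-d}$ are at mutual distances at least $\lambda^{d-2}r_{\ell-1}>2r_{\ell-1}$, so a ball of radius $r_{\ell-1}$ contains at most one of them. By Lemma~\ref{L:thin}(iii), it contains at most $d^2$ points of each $Z_i$ with $i<\ell$. The total is at most $1+(d-1)d^2\le d^3$. As $r_{\ell-1}=\lambda r_\ell$, Lemma~\ref{L:thin} applies at iteration $\ell$.

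It remains to count $P_j$. Let $Q=Q_{j\bmod d}$. Apply Lemma~\ref{L:average} to $O_j$, with $M=d^3$ and $R=r_{j-1}$, and to each of the $d$ sets $Z_k$ in the definition of $F_j$, with $M=d^2$ and $R=r_k$. In all cases $(r/R)^d=d^{-4}$, so by \eqref{eq:w}
\[
\vol(Q\setminus F_j)\le\Big(\frac1d+\frac{d}{d^2}\Big)\vol(Q^{+w})\le\frac12\vol(Q)\,.
\]
Thus $\vol(F_j)\ge\vol(\SX)/(4d)$, and Lemma~\ref{L:dense} gives
\[
|P_j|\ge\frac{2^d\delta\,v_{j+1}}{8d}\ge2^d\delta\,v_j\,.\qedhere
\]
\end{proof}

\subsection{Greedy packing near the boundary}

Some points of the layers $Z_j$ may lie outside $\SX$. We discard them and close the resulting holes by greedy packing. The added points can obstruct later layers, but the disturbance stays within distance $w$ of the boundary. The outcome is a chain of economical coverings contained in a chain of dense packings at almost the same scales.

\begin{theorem}\label{th:chains}
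For $d>100$, with $r_j$ and $v_j$ as above, there are finite sets $S_0\subset S_1\subset\cdots$ and $Y_0\subset Y_1\subset\cdots$ such that, for every $j\ge0$, $S_j\subset Y_j\subset\SX$ and
\[
h(S_j)\le\lambda^2r_j\,,\quad |S_j|\le\frac{v_{j+1}}{4}\,,\qquad
2q(Y_j)\ge r_{j+1}\,,\quad |Y_j|\ge2^d\delta\,v_j\,.
\]
\end{theorem}

\begin{proof}
Start from $S_{-1}=\emptyset$. To obtain $S_j$, first add to $S_{j-1}$ all points of $Z_j\cap\SX$ at distance at least $r_j$ from $S_{j-1}$. Then, as long as the fill distance exceeds $\lambda^2r_j$, add a point of $\SX$ farthest from the current set. The set remains $r_j$-separated, so the procedure stops, and $h(S_j)\le\lambda^2r_j$.

Let $G_j$ be the set of farthest points added at stages $0,\ldots,j$. We claim that each of them is within distance $3(r_0+\cdots+r_j)$ of $\partial\SX$. Let $\yb$ be added at stage $j$, and take $\zb\in Z_j$ with $\|\yb-\zb\|\le\lambda^2r_j$. The point $\zb$ cannot have been included, which leaves two possibilities. If $\zb\notin\SX$, the segment from $\yb$ to $\zb$ meets $\partial\SX$. Otherwise $\zb$ is at distance less than $r_j$ from a point of $S_{j-1}$. That point is not in $O_j$, so it belongs to $G_{j-1}$, and its distance from $\yb$ is at most $(\lambda^2+1)r_j\le3r_j$. The claim follows by induction. By \eqref{eq:lambda},
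\[
3\sum_{j\ge0}r_j=\frac{3w\lambda}{d(\lambda-1)}\le w\,,
\]
and therefore $G_j\subset(\partial\SX)^{+w}$ for all $j$.

The balls of radius $r_j/2$ centred in $G_j$ have disjoint interiors and lie in $(\partial\SX)^{+2w}$, so \eqref{eq:w} gives $|G_j|\le v_j$. The other points of $S_j$ belong to $O_{j+1}\cap\SX$, which has at most $2d^3v_j$ elements by Lemmas~\ref{L:average} and~\ref{L:algo}. Hence $|S_j|\le3d^3v_j\le v_{j+1}/4$.

Set $Y_j=S_j\cup P_0\cup\cdots\cup P_j$. For any two points of $Y_j$, either both lie in $S_j$, or both lie in $U_j$, or one lies in $G_j$ and the other in some $Q_k$. Their distance is then at least $r_j$, $r_{j+1}$ or $w$, respectively. Finally, $|Y_j|\ge|P_j|\ge2^d\delta\,v_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Replacing $b$ by $\max\{b,\gamma/2\}$, we may assume that $\gamma/2\le b\le1$ and $a\le\gamma/(2b)$. Define
\[
n_j=\big\lfloor(2b)^d\delta\,v_j\big\rfloor\,.
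\]
Since $(2b)^d\delta\ge\gamma^d\delta=\vartheta\ge1$, we have $n_j\ge v_j/2$. With Theorem~\ref{th:chains} and $v_j=d^4v_{j-1}$, this gives
\[
|S_{j-1}|\le n_j/2\,,\qquad n_{j-1}\le n_j/2\,,\qquad n_j\le|Y_j|\qquad(j\ge1)\,.
\]
We can therefore choose a design $\Xb_{n_1}$ of size $n_1$ with $S_0\subset\Xb_{n_1}\subset Y_1$, and then designs $\Xb_{n_j}$ of size $n_j$ with
\[
\Xb_{n_{j-1}}\cup S_{j-1}\subset\Xb_{n_j}\subset Y_j\qquad(j\ge2)\,.
\]
List the points of each difference $\Xb_{n_j}\setminus\Xb_{n_{j-1}}$ in any order. For $n_j\le n\le n_{j+1}$, $j\ge1$, we have $S_{j-1}\subset\Xb_n\subset Y_{j+1}$, so
\[
h(\Xb_n)\le\lambda^3r_j\,,\qquad 2q(\Xb_n)\ge\lambda^{-2}r_j\,,\qquad \MR(\Xb_n)\le2\lambda^5=2\Lambda_d\,.
\]
For the same $n$, \eqref{eq:KT} gives, as $j\to\infty$,
\[
q_n^*\le q_{n_j}^*\sim\frac{r_j}{2b}\,,\qquad
h_n^*\ge h_{n_{j+1}}^*\sim\frac{\gamma\,r_j}{2b\lambda}\,.
\]
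It follows that $E_q\ge b/\lambda^2$ and $E_h\ge\gamma/(2b\lambda^4)\ge a/\lambda^4$.

Lastly, order the first $n_1$ points by greedy packing within the finite set $\Xb_{n_1}$. For $2\le n<n_1$, every point of $\Xb_{n_1}$ is then within distance $2q(\Xb_n)$ of $\Xb_n$. By the triangle inequality,
\[
h(\Xb_n)\le2q(\Xb_n)+h(\Xb_{n_1})\le2q(\Xb_n)+2\Lambda_d\,q(\Xb_{n_1})\le(2+2\Lambda_d)\,q(\Xb_n)\,.
\]
This is the bound on the uniformity constant.
\end{proof}

\section{The hypercube with the maximum norm}\label{sec:cube}

In this section $\SX=[0,1]^d$ and $\|\cdot\|=\|\cdot\|_\infty$. Then $\vartheta=\delta=\gamma=1$, and both $2h_n^*$ and $2q_n^*$ are asymptotic to $n^{-1/d}$.

\subsection{Greedy packing with a rule for ties}

For this norm the farthest point is usually not unique, and the choice affects the efficiency.

\begin{example}\label{ex:grid}
Started at a vertex, greedy packing can complete the grids of spacing $1,1/2,1/4,\ldots$ one after the other. Just after the first new point is added to the grid of spacing $\sigma$, we have $q(\Xb_n)=\sigma/4$ and $q_n^*\sim\sigma/2$. Just before the next grid is completed, $h(\Xb_n)=\sigma/2$ and $h_n^*\sim\sigma/4$. Thus $E_h=E_q=1/2$ for every $d$.
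\end{example}

\begin{theorem}\label{th:ties}
For every $d\ge2$ there is an explicit run of greedy packing in $[0,1]^d$, with the maximum norm, such that
\[
E_q\ge\Big(\frac{1-2^{-d}}{d}\Big)^{1/d}\,.
\]
Like every run of greedy packing, it has uniformity constant $2$.
\end{theorem}

The bound exceeds $0.61$, $0.79$ and $0.95$ for $d=2$, $10$ and $100$, respectively.

\begin{proof}
We put grids with different spacings on parallel hyperplanes. Let $t_0=0$, $t_1=1$ and $\sigma_0=\sigma_1=1$. For $j\ge1$ and $2^{j-1}<m\le2^j$, let
\[
t_m=(2m-1)2^{-j}-1\,,\qquad\sigma_m=2^{-j}\,.
\]
The numbers $t_0,\ldots,t_{2^j}$ are the multiples of $2^{-j}$ in $[0,1]$. Write $\Gamma_M=\{0,1/M,\ldots,1\}^{d-1}$ and $m'=\max\{m,1\}$, so that $1/(2m')<\sigma_m\le1/m'$.

Give the point $(t_m,\yb)$ the \emph{level} $\sigma_m$ if $\yb\in\Gamma_{m'}$, and the level $1/(2^im')$ if $\yb\in\Gamma_{2^im'}\setminus\Gamma_{2^{i-1}m'}$ for some $i\ge1$. Only finitely many points have level above a given $r>0$. List all the points by non-increasing level.

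Two points of level at least $r$ are at distance at least $r$. Indeed, if they lie on different hyperplanes, their first coordinates are distinct multiples of some $\sigma_m\ge r$. If they lie on the same hyperplane, they belong to a common grid $\Gamma_M$ with $1/M\ge r$.

Next, let $0<r<1$ and $R=1/r$, and define $j$ by $2^j<R\le2^{j+1}$. The points of level greater than $r$ lie on the hyperplanes $m=0,\ldots,2^j$. On hyperplane $m$ they form the grid $\Gamma_M$, where $M$ is the unique number of the form $2^im'$, $i\ge0$, in $[R/2,R)$. Both the distance between consecutive hyperplanes and the spacing of each grid are at most $2r$. These points therefore have fill distance at most $r$.

Consequently, if $\xb_{n+1}$ has level $r$, then
\[
h(\Xb_n)\le r\le\min_{i\le n}\|\xb_{n+1}-\xb_i\|\,,
\]
the first inequality being trivial for $r=1$. So $\xb_{n+1}$ is a farthest point, and the sequence is a run of greedy packing.

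Finally, suppose that $\xb_n$ has level $r=1/R<1$. Whenever $M\in[R/2,R)$ is divisible by $2^i$, $i\ge1$, the hyperplane $m=M/2^i<2^j$ carries the grid $\Gamma_M$ among the points of level greater than $r$. Different pairs $(i,M)$ give different hyperplanes. Hence, as $R\to\infty$,
\[
n\ge\sum_{i\ge1}\ \sum_{\substack{R/2\le M<R\\ 2^i\mid M}}M^{d-1}
\ge(1-o(1))\sum_{i\ge1}2^{-i}\int_{R/2}^Rx^{d-1}\,dx
=(1-o(1))\,\frac{1-2^{-d}}{d}\,R^d\,.
\]
Since $2q(\Xb_n)\ge1/R$ and $2q_n^*\sim n^{-1/d}$, the result follows.
\end{proof}

\subsection{An upper bound on the packing efficiency}

The following inequality is that of \cite{dBE} when $d=1$, and bounds of this type in higher dimension go back to \cite{Groemer}. We include the short argument for completeness and claim no novelty for it.

\begin{lemma}\label{L:upper}
Every sequence in $[0,1]^d$, with the maximum norm, satisfies
\[
E_q\le(1+I_d)^{-1/d}\,,\qquad\text{where}\quad I_d=\int_1^{2^d}\big(2t^{-1/d}-1\big)^d\,dt\,.
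\]
Moreover, $I_d\to1$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Let $0<c<E_q$ and $s_k=c\,k^{-1/d}/2$. For large $n$ we have $q(\Xb_k)\ge s_k$ for all $k\ge n$. Around $\xb_k$ place a ball of radius $s_n$ if $k\le n$, and of radius $2s_k-s_n$ if $n<k\le2^dn$. No radius exceeds $s_n$. For $i<k$, the two radii thus add up to at most $2s_{\max\{k,n\}}\le\|\xb_i-\xb_k\|$. The balls have disjoint interiors and lie in $\SX^{+s_n}$, so
\[
c^d\Big[1+\frac1n\sum_{n<k\le2^dn}\big(2(k/n)^{-1/d}-1\big)^d\Big]\le(1+2s_n)^d\,.
\]
Letting $n\to\infty$ gives $c^d(1+I_d)\le1$. The integrand of $I_d$ is at most $t^{-2}$, because $2x-1\le x^2$, and it tends to $t^{-2}$ as $d\to\infty$. Dominated convergence gives $I_d\to1$.
\end{proof}

By Theorem~\ref{th:ties} and Lemma~\ref{L:upper}, the supremum $E_q^*$ of the packing efficiency over all sequences in the hypercube satisfies
\[
\frac{\log2+o(1)}{d}\le1-E_q^*\le\frac{\log d+o(1)}{d}\qquad(d\to\infty)\,.
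\]
The order of $\Lambda_d-1$ in Theorem~\ref{th:main} is therefore optimal up to a factor $\log d$. We do not know whether this factor can be removed.

\begin{thebibliography}{99}

\bibitem{AS} N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{dBE} N.~G. de Bruijn and P.~Erd\H{o}s, \emph{Sequences of points on a circle}, Proc. Kon. Ned. Akad. Wetensch. \textbf{52} (1949), 14--17.

\bibitem{Butler} G.~J. Butler, \emph{Simultaneous packing and covering in Euclidean space}, Proc. London Math. Soc. (3) \textbf{25} (1972), 721--735.

\bibitem{DGLPS} J.~Dick, T.~Goda, G.~Larcher, F.~Pillichshammer and K.~Suzuki, \emph{On the quasi-uniformity properties of quasi-Monte Carlo point sets and sequences -- Part I: Lattices and Kronecker sequences}, arXiv:2502.06202.

\bibitem{DGS} J.~Dick, T.~Goda and K.~Suzuki, \emph{On the quasi-uniformity properties of quasi-Monte Carlo point sets and sequences -- Part II: digital nets and sequences}, arXiv:2501.18226.

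\bibitem{ER} P.~Erd\H{o}s and C.~A. Rogers, \emph{Covering space with convex bodies}, Acta Arith. \textbf{7} (1962), 281--285.

\bibitem{FK} Z.~F\"uredi and J.-H. Kang, \emph{Covering the $n$-space by convex bodies and its chromatic number}, Discrete Math. \textbf{308} (2008), 4495--4500.

\bibitem{Gonzalez} T.~F. Gonzalez, \emph{Clustering to minimize the maximum intercluster distance}, Theoret. Comput. Sci. \textbf{38} (1985), 293--306.

\bibitem{Groemer} H.~Groemer, \emph{\"Uber den Minimalabstand der ersten $N$ Glieder einer unendlichen Punktfolge}, Monatsh. Math. \textbf{64} (1960).

\bibitem{KL} G.~A. Kabatiansky and V.~I. Levenshtein, \emph{Bounds for packings on a sphere and in space}, Problems Inform. Transmission \textbf{14} (1978), 1--17.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces}, Uspekhi Mat. Nauk \textbf{14} (1959), no.~2, 3--86.

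\bibitem{Niederreiter} H.~Niederreiter, \emph{Random Number Generation and Quasi-Monte Carlo Methods}, SIAM, 1992.

\bibitem{PZ} L.~Pronzato and A.~Zhigljavsky, \emph{Quasi-uniform designs with optimal and near-optimal uniformity constant}, J. Approx. Theory \textbf{294} (2023), 105931; arXiv:2112.10401.

\bibitem{YG} S.~Yang and T.~Goda, \emph{Exact construction of quasi-uniform designs over polytopal domains}, arXiv:2610.41592.

\end{thebibliography}

\end{document}
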